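\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{example}{Example}

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{{\mathbb R}}
\def\St{\mathcal{S}}
\def\Cp{\mathcal{C}}
\def\F{\mathcal{F}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fp{\mathfrak{p}}
\def\fq{\mathfrak{q}}
\def\fu{\mathfrak{u}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}
\def\hg{\hat{\mathfrak{g}}}
\def\hh{\hat{\mathfrak{h}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rad}{rad}
\def\mer{\hfill$\circ$}

\title{(Integral-)ISS of switched and time-varying impulsive systems\\ of finite Lie type based on Jacobian linearization}
\author{Claude}
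\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is proved that the robustness of stable bilinear systems extends to nonlinear systems whose vector fields lie in a finite-dimensional Lie algebra. The setting is a family of time-varying or switched impulsive systems whose flow maps belong to one such algebra of smooth vector fields, whose jumps are time-one maps of forward complete equations in that algebra, and whose coefficients are uniformly bounded and uniformly continuous at zero input. Suppose that the Jacobian linearization at the origin decays exponentially in elapsed time plus number of impulses, uniformly over the family. Then the family is integral input-to-state stable (iISS) if and only if no solution escapes in finite time and the origin attracts all zero-input solutions of one member. In that case the family is also ISS under small inputs. The conditions (a) involve no growth or smallness bound on the nonlinear terms, (b) are independent of coordinates, and (c) involve no dwell time. Planar examples show that neither finite dimension nor exponential stability can be omitted. A second result concerns smooth time-invariant input-affine systems that are globally asymptotically stable under zero input, with Hurwitz Jacobian and full Lie algebra rank at the origin. Such a system embeds properly in a bilinear one if and only if its vector fields are complete and generate a finite-dimensional Lie algebra.
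\end{abstract}

\section{Introduction}

An impulsive system follows a differential equation except at a prescribed sequence of instants, at which its state is reset \cite{lbs}. Inputs may act on both parts of the dynamics, and input-to-state stability (ISS) and integral ISS (iISS) \cite{sontag89,sontag98} have been adapted accordingly \cite{hlt}. These properties are usually verified with Lyapunov functions, which can be hard to obtain when one estimate has to hold for a whole family of systems, as under constrained switching.

Bilinear systems are the basic case in which a linear test is enough. If the drift matrix is Hurwitz, then the system is iISS \cite[Theorem~5]{sontag98} and ISS under small inputs \cite{cai}. The combination of these two properties is preserved by cascades \cite{cai2}, and the iISS statement has infinite-dimensional versions \cite{mirito,hjs}. Mancilla-Aguilar and Haimovich \cite{source} established both properties for families of impulsive systems having a stable \emph{global state weak linearization}. This means that the maps differ from stable linear ones by at most $N(t)|x|+(M|x|+c)\eta(|u|)$, with $N$ small up to an integrable term.

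That hypothesis is a global growth bound in particular coordinates. Without it, the Jacobian linearization yields only a local conclusion \cite[Section~III-C]{source}. Some structural condition is unavoidable, because zero-input global asymptotic stability and forward completeness together do not imply iISS \cite{asw}; see also \cite{sonkri,teehes}. Two questions therefore arise. Is there a coordinate-free property of bilinear systems that makes their linearization decide global robustness? And how can a system that is bilinear in unknown variables be recognized?

The property studied here is that the vector fields lie in a finite-dimensional Lie algebra. It defines the classical Lie systems \cite{cardel}, which include bilinear, Bernoulli and matrix Riccati equations and triangular polynomial systems. Lie-algebraic conditions have been used for the stability of switched systems without inputs, both linear \cite{agrlib} and nonlinear \cite{man00,marlib}, the latter under commutativity or low-order nilpotency. Concerning the second question, given outputs can be reproduced by a bilinear system exactly when their observation space has finite dimension \cite{lo,flikup}, but this test requires the outputs to be known beforehand. Complete transitive systems with a finite-dimensional Lie algebra are equivalent to linear systems on homogeneous spaces \cite{jouan}, and nilpotent transitive algebras have local polynomial forms \cite{kawski}.

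The main contribution of this paper is an answer to the first question, for families of impulsive systems and with no restriction on the structure of the algebra. If the flows and jumps are generated by a finite-dimensional Lie algebra with uniform coefficient bounds, and the Jacobian linearization is strongly exponentially stable, then iISS can fail for two reasons only: a solution escapes in finite time, or no member of the family is globally attractive under zero input. When iISS holds, so does ISS under small inputs, and an input threshold can be obtained by linearizing along the solutions that start at the origin. The second question is answered for globally asymptotically stable input-affine systems with Hurwitz Jacobian and full Lie algebra rank at the origin. The results complement \cite{source} and do not contain it, since that paper allows singular reset matrices and provides explicit constants.

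\section{Preliminaries}

\subsection{Families of impulsive systems}
The framework is that of \cite{source}. Consider a family $\{\Sigma_\nu:\nu\in\Lambda\}$ given by
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f_\nu(t,x(t),u(t)), & t&\notin\sigma_\nu,\\
x(t)&=g_\nu(t,x(t^-),u(t)), & t&\in\sigma_\nu,
\end{align}
\end{subequations}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. The set $\sigma_\nu\subset(0,\infty)$ has finitely many points in each bounded interval and may be empty. Inputs are measurable and locally bounded. Solutions are right-continuous and do not jump at their initial time $t_0\ge0$. The family is \emph{forward complete} if every maximal solution is defined on $[t_0,\infty)$. A switched system is covered by letting $\nu$ range over its admissible switching signals.

\subsection{Finite Lie type and basic assumptions}
Except in Section~\ref{sec:bil}, $\fg$ denotes a finite-dimensional real Lie algebra of $C^\infty$ vector fields on $\R^n$, with bracket $[X,Y]=DY\,X-DX\,Y$ and a fixed norm $\|\cdot\|$. Its elements need not be complete. Let
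\[
\fh:=\{Y\in\fg:Y(0)=0\}.
\]
The Euclidean norm is $|\cdot|$, and $\K,\Ki,\KL$ are the usual classes of comparison functions.

\begin{defin}\label{def:type}
The family (\ref{eq:sys}) is of \emph{finite Lie type}, with algebra $\fg$, if the following hold.
\begin{enumerate}[i)]
\item $f_\nu(t,\cdot,\mu)\in\fg$, measurably in $t$ and continuously in $\mu$.
\item For $t\in\sigma_\nu$, $g_\nu(t,\cdot,\mu)$ is the time-one map of an equation $dy/d\theta=j_\nu(t,\theta,y,\mu)$, $0\le\theta\le1$, none of whose solutions escapes in forward time. Here $j_\nu(t,\theta,\cdot,\mu)\in\fg$, measurably in $\theta$ and continuously in $\mu$.
\item There exist $a>0$ and $\eta\in\K$ such that all the fields $F_\mu=f_\nu(t,\cdot,\mu)$ and $F_\mu=j_\nu(t,\theta,\cdot,\mu)$ satisfy
\[
F_0\in\fh,\qquad \|F_0\|\le a,\qquad \|F_\mu-F_0\|\le\eta(|\mu|).
\]
\end{enumerate}
\end{defin}

\begin{rem}
Item iii) bounds the coefficients in a basis of $\fg$ and places no restriction on growth in the state. A system $\dot x=f_0(x)+\sum_iu_if_i(x)$ with $f_0(0)=0$ is of finite Lie type, with linear $\eta$, whenever the smooth fields $f_0,\dots,f_m$ generate a finite-dimensional Lie algebra. Bilinear systems correspond to the algebra of affine fields. \mer
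\end{rem}

\begin{defin}\label{def:attr}
The algebra $\fg$ is \emph{attracting} if there is a bounded measurable $X:[0,\infty)\to\fh$ such that the linearization of $\dot x=X(t)(x)$ at the origin is uniformly exponentially stable, and every solution starting at time $0$ exists for all $t\ge0$ and tends to the origin.
\end{defin}

For instance, $\fg$ is attracting if it contains a Hurwitz linear field. Both definitions are invariant under diffeomorphisms that fix the origin.

\subsection{Stability}
For a given $\nu$, write $\tau(s,t):=t-s+\#(\sigma_\nu\cap(s,t])$. Let $\|u\|_\infty:=\sup_t|u(t)|$ and, for $\rho\in\K$,
\[
\|u\|_{\sigma_\nu,\rho}:=\int_0^\infty\rho(|u(s)|)\,ds+\sum_{s\in\sigma_\nu}\rho(|u(s)|).
\]
The following are the strong properties used in \cite{source}.

\begin{defin}
The family is \emph{S-iISS} if there exist $\beta\in\KL$ and $\gamma,\rho\in\K$ such that all solutions of all members satisfy
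\begin{align}\label{eq:iiss}
|x(t)|\le\beta(|x(t_0)|,\tau(t_0,t))+\gamma(\|u\|_{\sigma_\nu,\rho}).
\end{align}
It is \emph{S-ISS under small inputs} (S-ISS s.i.) with threshold $R>0$ if such an estimate holds with $\|u\|_\infty$ in place of $\|u\|_{\sigma_\nu,\rho}$ whenever $\|u\|_\infty\le R$.
\end{defin}

Given a solution $\bar x$ of $\Sigma_\nu$, let $\Phi^\nu_{\bar x}(t,s)$ be the derivative at $\bar x(s)$ of the map $x(s)\mapsto x(t)$, the input being fixed. Write $\Phi^\nu$ when $\bar x=0$ and $u=0$. The Jacobian linearization is \emph{strongly exponentially stable} (S-0-GUES) if there are $K,\lambda>0$ such that
\begin{align}\label{eq:gues}
\|\Phi^\nu(t,s)\|\le Ke^{-\lambda\tau(s,t)}\quad\forall\nu\in\Lambda,\ 0\le s\le t.
\end{align}

\subsection{Flows in a Lie algebra}\label{sec:flows}
For a locally integrable curve $V$ in $\fg$, let $\phi^V_{t,s}$ be the local flow of $\dot x=V(t)(x)$. Let $e^Y$ be the local time-one map of $Y\in\fg$, and let $\phi^*Y:=(D\phi)^{-1}\,Y\circ\phi$. Two standard identities hold wherever the maps involved are defined. First, $(\phi^V_{t,s})^*Y=U(s,t)Y$ for $Y\in\fg$, where
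\begin{align}\label{eq:pull}
\partial_sU(s,t)=-\ad V(s)\,U(s,t),\qquad U(t,t)=I.
\end{align}
Second, if $x$ is a solution for $V$ and $Q$ is an absolutely continuous curve in $\fg$, then $e^{Q(t)}(x(t))$ is a solution for
\begin{align}\label{eq:gauge}
\tilde V=e^{-\ad Q}V+\int_0^1e^{-\theta\ad Q}\dot Q\,d\theta .
\end{align}
If the fields in $\fg$ are real-analytic, so are all these flow maps.

Let $\langle V\rangle$ be the supremum of $\int\|V\|$ over intervals of length at most one. Denote by $\St(a,b,K,\lambda)$ the set of curves $V:[0,T]\to\fg$, with $T$ arbitrary, for which $\bar x(t):=\phi^V_{t,0}(0)$ exists on $[0,T]$ and
\[
\langle V\rangle\le a,\quad|\bar x(t)|\le b,\quad\|D\phi^V_{t,s}(\bar x(s))\|\le Ke^{-\lambda(t-s)}
\]
for $0\le s\le t\le T$. If $b=0$, then $V(t)\in\fh$ almost everywhere.

A family of finite Lie type can be \emph{unfolded}. Given $\nu$, $t_0$ and $u$, replace each impulse after $t_0$ by a unit interval on which the equation in Definition~\ref{def:type}~ii) is run. Then $x(t)$ is the value at time $\tau(t_0,t)$ of a solution for a curve $V=X+Y$ on $[0,\infty)$, where $X$ corresponds to zero input and
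\begin{align}\label{eq:unf}
\|X\|\le a,\quad\|Y\|\le\eta(\|u\|_\infty),\quad\int_0^\infty\|Y\|\le\|u\|_{\sigma_\nu,\eta}.
\end{align}
If (\ref{eq:gues}) holds, then all segments of $X$, shifted to start at $0$, lie in one class $\St(a,0,K_1,\lambda)$. Indeed, the incomplete inserted intervals at the two ends contribute bounded factors.

Two facts from Lie theory will be used repeatedly.
\begin{enumerate}[(L1)]
\item For a finite-dimensional Lie algebra $\mathfrak a$ with radical $\rad\mathfrak a$, the ideal $[\mathfrak a,\rad\mathfrak a]$ annihilates every finite-dimensional irreducible module, real or complex \cite[Ch.~I, \S5.3]{bourbaki}.
\item A finite-dimensional Lie algebra generated by complete vector fields is the algebra of infinitesimal generators of a smooth action of a connected Lie group \cite{palais}. In particular, every locally integrable curve in it has a globally defined flow.
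\end{enumerate}

\section{Main Results}

Section~\ref{sec:main} characterizes S-iISS and gives a test for the input threshold. Section~\ref{sec:counter} shows that the two standing hypotheses cannot be omitted. Section~\ref{sec:bil} deals with exact bilinearization.

\subsection{Global Strong (i)ISS}\label{sec:main}

\begin{teo}\label{thm:main}
Let the family (\ref{eq:sys}) be of finite Lie type with algebra $\fg$, and let its Jacobian linearization satisfy (\ref{eq:gues}). The following are equivalent.
\begin{enumerate}[a)]
\item The family is S-iISS.
\item The family is forward complete and, for some $\nu$ and $t_0$, all zero-input solutions of $\Sigma_\nu$ with initial time $t_0$ tend to the origin.
\item The family is forward complete and $\fg$ is attracting.
\end{enumerate}
When these hold, the family is also S-ISS s.i. In both estimates one may take $\beta(r,s)=\alpha(r)e^{-\lambda s/2}$ with $\alpha\in\Ki$, and in (\ref{eq:iiss}) one may take $\rho=\eta$.
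\end{teo}

In particular, consider $\dot x=f_0(x)+\sum_iu_if_i(x)$ with a finite-dimensional Lie algebra, $f_0(0)=0$ and $Df_0(0)$ Hurwitz. This system is iISS if and only if it is forward complete and the origin is globally attractive for $f_0$, and it is then ISS under small inputs. For affine fields both conditions are automatic, and the bilinear results of \cite{sontag98,cai} are recovered.

The next result applies to inputs that need not be small.

\begin{teo}\label{thm:thr}
Let the family (\ref{eq:sys}) be of finite Lie type with an attracting algebra, and let $R>0$. Suppose that no solution with $\|u\|_\infty\le R$ escapes in finite time. Suppose also that there are $b,K,\lambda>0$ such that, for all $\nu$, $t_0$ and $\|u\|_\infty\le R$, the solution $\bar x$ with $\bar x(t_0)=0$ satisfies
\begin{align}\label{eq:along}
|\bar x(t)|\le b,\quad\|\Phi^\nu_{\bar x}(t,s)\|\le Ke^{-\lambda\tau(s,t)},\quad t_0\le s\le t.
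\end{align}
Then there is $\alpha\in\Ki$ such that every solution $x$ with the same $\nu$, $t_0$ and $u$ satisfies
\begin{align}\label{eq:conv}
|x(t)-\bar x(t)|\le\alpha(|x(t_0)|)\,e^{-\lambda\tau(t_0,t)},
\end{align}
and the family is S-ISS s.i. with threshold $R$.
\end{teo}

Both theorems rest on the following local-to-global statement.

\begin{prop}\label{prop:core}
Let $\fg$ be attracting. Given $a,b,K,\lambda$, there is $\alpha\in\Ki$ such that
\[
|\phi^V_{t,0}(\xi)-\phi^V_{t,0}(0)|\le\alpha(|\xi|)e^{-\lambda t},\quad\xi\in\R^n,\ 0\le t\le T,
\]
for every $V\in\St(a,b,K,\lambda)$ on $[0,T]$ such that $\phi^V_{T,0}$ is defined on all of $\R^n$.
\end{prop}

Six lemmas are needed, and they are proved in Section~\ref{sec:lemmas}. The first one is standard. The second says that, in a finite-dimensional algebra, the absence of finite escape is automatically uniform.

\begin{lema}\label{lem:local}
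Fix $a,b,K,\lambda$.
\begin{enumerate}[a)]
\item There is $r_0>0$ such that, for $V\in\St(a,b,K,\lambda)$ and $|\xi|\le r_0$, the solution from $\xi$ exists on $[0,T]$ and $|\phi^V_{t,0}(\xi)-\phi^V_{t,0}(0)|\le2K|\xi|e^{-\lambda t}$.
\item There are $\delta,L,K'>0$ such that $X\in\St(a,0,K,\lambda)$ and $\langle Y\rangle\le\delta$ imply $X+Y\in\St(a+1,L\langle Y\rangle,K',\lambda/2)$.
\end{enumerate}
\end{lema}

\begin{lema}\label{lem:unif}
For every $r>0$ there is $C$ with the following property. If $V:[0,T]\to\fg$, $\int_0^T\|V\|\le r$ and $\phi^V_{T,0}$ is defined on all of $\R^n$, then $|\phi^V_{t,0}(\xi)|\le C$ for $|\xi|\le r$ and $0\le t\le T$.
\end{lema}

Weights $w_i>0$ define the \emph{dilations} $\Delta_\theta(y)=(\theta^{w_i}y_i)_i$, $\theta>0$. A polynomial field $Y$ has \emph{degree} $d$ if $\Delta_\theta^*Y=\theta^dY$. A \emph{graded model} is a finite-dimensional Lie algebra $\hg$ of polynomial fields on $\R^n$ such that
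\begin{itemize}
\item $\hg=\bigoplus_d\hg_d$, where $\hg_d$ consists of fields of degree $d$;
\item there is $Z\in\hg_0\cap\rad\hh$, where $\hh:=\{Y\in\hg:Y(0)=0\}$, such that $\ad Z$ is invertible on $\hg_d$ for all $d\ne0$.
\end{itemize}
Let $\hg_+$ and $\hg_-$ be the sums of the parts of positive and of negative degree. The subalgebra $\hh$ is graded and contains $\hg_0\oplus\hg_+$. The algebra $\hg_+$ is nilpotent, so the Baker--Campbell--Hausdorff formula gives a polynomial map $B:\hg_+\times\hg_+\to\hg_+$ such that, near the origin,
\begin{align}\label{eq:bch}
e^{Q}=e^{Q'}\circ e^{B(Q,Q')},\qquad B(Q,Q)=0.
\end{align}

\begin{lema}\label{lem:emb}
Let $\pi$ be a smooth map between finite-dimensional vector spaces that commutes with dilations of positive weights on these spaces. If $D\pi(0)$ is injective, then $\pi$ is a proper embedding.
\end{lema}

\begin{lema}\label{lem:fact}
Let $\hg$ be a graded model and fix $a,K,\lambda$. There are $C,D>0$ such that every curve $X:[0,T]\to\hg$ in $\St(a,0,K,\lambda)$ satisfies
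\[
\phi^X_{T,0}=p\circ e^Q\quad\text{near the origin,}
\]
where $Q\in\hg_+$, $\|Q\|\le C$, and $p$ is a polynomial automorphism of $\R^n$ with $p^*\hg=\hg$ and
\begin{align}\label{eq:p}
|p(y)|\le Ce^{-\lambda T}(1+|y|)^D\qquad\forall y\in\R^n.
\end{align}
\end{lema}

\begin{lema}\label{lem:chart}
If $\fg$ is attracting, then there are a graded model $\hg$ and a diffeomorphism $\iota$ of $\R^n$ onto an open set $\Omega\subset\R^n$ such that $\iota(0)=0$ and $\iota^*\hg=\fg$.
\end{lema}

\begin{lema}\label{lem:normal}
Let $\hg$ be a graded model, $\Omega\ni0$ a connected open set and $C>0$. The analytic maps $\kappa:\Omega\to\R^n$ that agree near the origin with $e^Q$ for some $Q\in\hg_+$, $\|Q\|\le C$, are uniformly bounded on each compact subset of $\Omega$.
\end{lema}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:core}]
Use the coordinates $z=\iota(x)$ of Lemma~\ref{lem:chart}. Then $V$ becomes a curve in $\hg$ of class $\St$, with the same $\lambda$ and with other constants independent of $V$. Its flow maps $\phi_t:=\phi^V_{t,0}:\Omega\to\Omega$ are analytic, and $\bar z(t):=\phi_t(0)$ stays in a fixed compact subset of $\Omega$.

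The first step moves $\bar z$ to the origin. Let $\fm\subset\hg_-$ be a graded complement of $\hh$ in $\hg$. A field $N\in\fm$ lowers the weighted degree of polynomials, so $e^N(z)$ is defined everywhere and is polynomial in $(N,z)$. The map $N\mapsto e^N(0)$ commutes with dilations when $\hg_d$ is given the weight $-d$, and its differential $N\mapsto N(0)$ at zero is injective. By Lemma~\ref{lem:emb}, it embeds $\fm$ onto a closed submanifold $O$.

The values of the fields in $\hg$ at $e^N(0)$ form the space $De^N(0)\,\hg(0)$, of dimension $\dim\fm$. By (\ref{eq:gauge}) this space contains the tangent space of $O$, so the two are equal. All fields in $\hg$ are thus tangent to $O$, and $\bar z(t)\in O$. Hence $\bar z(t)=e^{N(t)}(0)$, where $N(0)=0$, $\|N\|\le C_1$ and $\|\dot N\|\le C_1\|V\|$, with $C_1$ independent of $V$.

By (\ref{eq:gauge}), the maps $\psi_t:=e^{-N(t)}\circ\phi_t:\Omega\to\R^n$ are the flow of a curve $X$ in $\hg$ with $\|X\|\le C_2\|V\|$. They fix the origin, and $X\in\St(a',0,K'',\lambda)$ for uniform constants. Lemma~\ref{lem:fact}, applied on $[0,t]$, gives $\psi_t=p_t\circ e^{Q_t}$ near the origin. The map
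\[
\kappa_t:=p_t^{-1}\circ\psi_t
\]
is analytic on all of $\Omega$ and agrees with $e^{Q_t}$ near the origin. By Lemma~\ref{lem:normal}, these maps are bounded on each compact $\Cp\subset\Omega$, uniformly in $t$ and $V$. Then (\ref{eq:p}) bounds $e^{\lambda t}|\psi_t|$ on $\Cp$, and composing with $e^{N(t)}$ gives
\[
|\phi_t(z)-\bar z(t)|\le C_{\Cp}\,e^{-\lambda t},\qquad z\in\Cp.
\]

Return now to the original coordinates, and take $\Cp=\iota(\{|\xi|\le r\})$. For $t$ larger than some $T_r$, the point $\phi_t(z)$ lies in a ball of fixed radius about $\bar z(t)$ on which $\iota^{-1}$ has a fixed Lipschitz constant. For $t\le T_r$, Lemma~\ref{lem:unif} applies. Therefore the supremum of $e^{\lambda t}|\phi^V_{t,0}(\xi)-\phi^V_{t,0}(0)|$ over $V$, $t$ and $|\xi|\le r$ is finite for every $r$. By Lemma~\ref{lem:local}~a) it is at most $2Kr$ for small $r$. It is nondecreasing in $r$, so it has a majorant in $\Ki$.
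\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
a)$\Rightarrow$b). An input truncated at a finite time has finite $\|\cdot\|_{\sigma_\nu,\rho}$, so (\ref{eq:iiss}) and causality exclude finite escape. Taking $u=0$ gives convergence.

b)$\Rightarrow$c). The unfolded zero-input curve for the given $\nu$ and $t_0$ satisfies Definition~\ref{def:attr}.

c)$\Rightarrow$a). Let $x(s)$, $s\ge0$, be an unfolded solution for $V=X+Y$, and put $\bar\lambda=\lambda/2$. The flow of $V$ is globally defined forward from every initial time. Lemma~\ref{lem:local}~b) and Proposition~\ref{prop:core} give uniform $\delta,L>0$ and $\alpha_0\in\Ki$ such that
\begin{align}\label{eq:piece}
|x(s_2)|\le\alpha_0(|x(s_1)|)e^{-\bar\lambda(s_2-s_1)}+L\langle Y|_{[s_1,s_2]}\rangle
\end{align}
whenever $\langle Y|_{[s_1,s_2]}\rangle\le\delta$. By (\ref{eq:unf}), this proves S-ISS s.i. for any $R$ with $\eta(R)\le\delta$. It also gives the required iISS estimate when $E:=\|u\|_{\sigma_\nu,\eta}\le\delta$.

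Let $\delta<E<\infty$ and $r=|x(0)|$. Assume without loss of generality that $\alpha_0(v)\ge v$. Define $\omega(v)=\alpha_0(v)+L\delta$, $k(v)=\lceil v/\delta\rceil$ and
\[
\Gamma(v)=\omega^{k(v)}(v+1+L\delta),\quad
S(v)=k(v)\bar\lambda^{-1}\ln\alpha_0(\Gamma(v)),
\]
where the power denotes iteration. Both $\Gamma$ and $S$ are nondecreasing. Any interval $[0,s]$ splits into $k(E)$ pieces on each of which $\int\|Y\|\le\delta$. By (\ref{eq:piece}), $|x(s)|\le\omega^{k(E)}(r)$.

If $r\le E$, this gives $|x(s)|\le\Gamma(E)$. If $r>E$, it gives $|x(s)|\le\Gamma(r)$ for all $s$. If moreover $s\ge S(r)$, one piece has length at least $\bar\lambda^{-1}\ln\alpha_0(\Gamma(r))$. At the end of that piece $|x|\le1+L\delta$, and iterating over the remaining pieces gives $|x(s)|\le\Gamma(E)$. In all cases,
\[
|x(s)|\le\Gamma(E)+\mathbf 1_{\{r>\delta\}}\,\Gamma(r)e^{\bar\lambda S(r)}e^{-\bar\lambda s}.
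\]
Choose $\alpha,\gamma\in\Ki$ with $\alpha\ge\alpha_0$ and $\gamma(v)\ge Lv$ everywhere, and with $\alpha\ge\Gamma e^{\bar\lambda S}$ and $\gamma\ge\Gamma$ on $(\delta,\infty)$. Then (\ref{eq:iiss}) holds with $\rho=\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:thr}]
The unfolded curves are bounded by $a+\eta(R)$. By Lemma~\ref{lem:unif}, $\bar x$ is uniformly bounded on the inserted intervals too. Its variational equation therefore has bounded coefficients, and (\ref{eq:along}) extends to those intervals with larger $b$ and $K$. Proposition~\ref{prop:core} gives (\ref{eq:conv}).

For $u=0$, (\ref{eq:along}) yields (\ref{eq:gues}). By Lemma~\ref{lem:local}~b), $|\bar x|\le L\eta(\|u\|_\infty)$ if $\eta(\|u\|_\infty)\le\delta$. Otherwise $|\bar x|\le(b/\delta)\eta(\|u\|_\infty)$. Together with (\ref{eq:conv}), this gives the ISS estimate.
\end{IEEEproof}

Lemma~\ref{lem:fact} is in the spirit of nonstationary normal forms \cite{guykat}, with finite dimension of the algebra taking the place of spectral conditions. The factor $p$ carries the decay, and it does so globally because its degree is bounded. The factor $e^Q$ could blow up away from the origin, and forward completeness is what prevents this.

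\subsection{Necessity of the standing hypotheses}\label{sec:counter}

The following examples have no impulses. In each of them an unbounded solution is produced by an input with values in $\{0,1\}$ that is nonzero on a set of finite measure. This rules out iISS for every choice of $\rho$.

\begin{example}[Infinite-dimensional algebra]\label{ex:inf}
Consider
\[
\dot x=Ax+u|x|^2Jx,\quad A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\quad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
The drift is linear and Hurwitz. In polar coordinates,
\[
\dot r=(2\sin2\theta-1)r,\qquad\dot\theta=-4\sin^2\theta+ur^2,
\]
so both fields are complete and the system is forward complete. Start at $r=2$, $\theta=\pi/3$. Apply $u=0$ until $\theta=\pi/6$, then $u=1$ until $\theta=\pi/3$, and repeat. Throughout, $\dot r\ge(\sqrt3-1)r$. Each phase with $u=0$ lasts at least $\pi/18$, and $\dot\theta\ge r^2/4$ when $u=1$. Thus $r\to\infty$ while the phases with $u=1$ have summable lengths. \mer
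\end{example}

For bilinear systems, zero-input asymptotic stability is enough for iISS. For general algebras it is not.

\begin{example}[Nonexponential stability]\label{ex:nonexp}
For a $2\times2$ matrix $A$ and a symmetric matrix $S$, let
\[
F_{A,S}(x)=Ax-\frac{2|x|^2x^\top Ax+x^\top Sx}{1+|x|^4}\,x.
\]
These fields are analytic and grow linearly, so they are complete. On the unit disc, the coordinates $z=x/\sqrt{1-|x|^4}$ turn them into $Az-(z^\top Sz)z$. The latter fields form a seven-dimensional Lie algebra, and by analyticity so do the $F_{A,S}$. Consider the input-affine system
\[
\dot x=F_{A(u),I}(x),\qquad A(u)=\begin{bmatrix}0&1\\u&0\end{bmatrix}.
\]
For a nonzero solution, put $q=|x|^2-|x|^{-2}$ and let $\dot v=A(u)v$, $v(0)=x(0)/|x(0)|$. Then $x/|x|=v/|v|$, and differentiation shows that
\begin{align}\label{eq:q}
q(t)|v(t)|^2=q(0)-2\int_0^t|v(s)|^2ds.
\end{align}

For $u=0$, $v$ is affine in $t$, so $|v(t)|\le1+t$ and $\int_0^t|v|^2\ge t(1+|v(t)|^2)/6$. Hence $q(t)\le-t/3$ for $t\ge3q(0)$, which gives global attractivity. If $q(0)<0$, then $q(t)\le q(0)(1+t)^{-2}-t/3$. The supremum of this bound over $t$ tends to $-\infty$ with $q(0)$, which gives stability. The origin is thus globally asymptotically stable under zero input.

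By (\ref{eq:q}), an input produces unbounded solutions whenever it admits a nonzero $v\in L^2$ tending to zero. Every constant input $u=\varepsilon^2>0$ does so, and the system is not ISS under small inputs.

To disprove iISS, let $v=(y,\dot y)$ and $h=-\dot y/y$, so that $\dot h=h^2-u$. Put $h_k=1/(4k^2)$ and start with $y>0$ and $h=h_1$. In the $k$-th cycle, apply $u=0$ until $h=2h_k$, and then $u=1$ until $h=h_{k+1}$. The first phase lasts $2k^2$ and halves $y$. The second lasts less than $1/k^2$. Since $0<h\le1/2$, $y$ is decreasing and $|\dot y|\le y/2$. Hence $v\in L^2$ and $v\to0$, while $u=1$ only on a set of finite measure. \mer
\end{example}

\subsection{Exact global bilinearization}\label{sec:bil}

Consider a system with smooth vector fields,
\begin{align}\label{eq:aff}
\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad f_0(0)=0,
\end{align}
and let $\fg$ be the Lie algebra they generate, not assumed to have finite dimension. A \emph{global bilinearization} is a proper smooth embedding $\Psi:\R^n\to\R^N$, $\Psi(0)=0$, such that $z=\Psi(x)$ obeys
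\[
\dot z=Az+\sum_{i=1}^mu_i(B_iz+b_i)
\]
for constant matrices $A,B_i$ and vectors $b_i$.

\begin{teo}\label{thm:bil}
Suppose that the origin is globally asymptotically stable for $f_0$, that $Df_0(0)$ is Hurwitz, and that $\{Y(0):Y\in\fg\}=\R^n$. Then (\ref{eq:aff}) has a global bilinearization if and only if $f_0,\dots,f_m$ are complete and $\dim\fg<\infty$.

In that case one may take $A$ Hurwitz and $N<\binom{\dim\fg}{n}$, and the components of $\Psi$ may be taken as ratios of linear combinations of the functions $\det[Y_1(x)\cdots Y_n(x)]$, $Y_i\in\fg$.
\end{teo}

\begin{IEEEproof}
If $\Psi$ exists, then each element of $\fg$ is $\Psi$-related to an affine field on $\R^N$, which determines it. Hence $\dim\fg<\infty$. Affine fields are complete and $\Psi$ is proper, so the $f_i$ are complete.

Conversely, let $G$ be the group given by (L2). The orbit of the origin is open and every trajectory of $f_0$ enters it, so $G$ is transitive. Grade $\fg$ by letting $\fg_d$ be the spectral subspace of $\ad f_0$ for the eigenvalues with real part $-d$. Since
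\begin{align}\label{eq:ev}
[f_0,Y](0)=-Df_0(0)Y(0),
\end{align}
the subalgebra $\fh$ contains $\fg_d$ for all $d\ge0$.

We claim that $\fh+\rad\fg=\fg$. The grading descends to the semisimple algebra $\bar\fg=\fg/\rad\fg$, and the image $\bar\fh$ of $\fh$ contains its nonnegative part. Thus $\bar\fh$ is a parabolic subalgebra, and its conjugacy class $\mathcal P$ is a compact manifold \cite[Ch.~VII]{knapp}. Let $\vartheta(x)$ be the image in $\bar\fg$ of the fields vanishing at $x$. Then $\vartheta:\R^n\to\mathcal P$ is an equivariant map of homogeneous spaces, so it is continuous, open and onto. Hence $\mathcal P=\vartheta(\Cp)$ for a compact set $\Cp$, and by equivariance $\mathcal P=\vartheta(e^{tf_0}(\Cp))$ for all $t$. As $t\to\infty$, the sets $e^{tf_0}(\Cp)$ shrink to the origin. Therefore $\mathcal P$ is a point and $\bar\fh$ is an ideal. It contains the image of $f_0$, which acts invertibly on $\bar\fg/\bar\fh$. This forces $\bar\fh=\bar\fg$, as claimed.

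By the claim and (\ref{eq:ev}), the ideal $\fn=[\fg,\rad\fg]$ spans the tangent space at the origin, and hence at every point. Let $\mathcal W$ be the span of the $n$-vector fields $Y_1\wedge\dots\wedge Y_n$, $Y_i\in\fg$. It is a nonzero $\fg$-module under the Lie derivative, of dimension at most $\binom{\dim\fg}{n}$. By (L1), the submodule annihilated by $\fn$ is nonzero. The flows of $\fn$ act transitively, so a nonzero element of this submodule vanishes nowhere. The submodule is therefore a line $\R\varpi$.

It follows that $\F=\{w/\varpi:w\in\mathcal W\}$ is a $\fg$-invariant space of smooth functions that contains the constants. Let the components of $\Psi$ be a basis of the functions in $\F$ that vanish at the origin. Invariance gives the bilinear equation, and $\Psi\circ e^{tf_0}=e^{tA}\Psi$. The image of $\Psi$ spans $\R^N$, so $A$ is Hurwitz.

The differential at the origin of $(f_0\wedge Y_2\wedge\dots\wedge Y_n)/\varpi$ is a fixed nonzero multiple of $\xi\mapsto\det[Df_0(0)\xi\ \,Y_2(0)\cdots Y_n(0)]$. The vectors $Y_i(0)$ are arbitrary, so $D\Psi(0)$ is injective. Thus $\Psi$ is an injective immersion near the origin, and the flow of $f_0$ extends this to $\R^n$. Finally, let $|x_k|\to\infty$. Since $f_0$ is complete, the times $t_k$ needed to reach a small sphere about the origin tend to infinity. On that sphere $|\Psi|\ge c>0$, so $|e^{t_kA}\Psi(x_k)|\ge c$ and $|\Psi(x_k)|\to\infty$. Hence $\Psi$ is proper.
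\end{IEEEproof}

\begin{rem}
Computing $\Psi$ requires only brackets and linear algebra. The rank condition cannot be omitted. With $A=-I$, the fields in Example~\ref{ex:inf} are complete and span a two-dimensional algebra, so Theorem~\ref{thm:main} applies. However, $|x|^2Jx$ has nonconstant periodic orbits of arbitrarily small period, which no affine field has. \mer
\end{rem}

\section{Application to Systems with Superlinear Growth}

\subsection{Weak linearization relative to a Lie algebra}
A key step in \cite{source} writes each solution of the perturbed system as a solution of a linear one. The same device extends Theorem~\ref{thm:main} to systems that are not themselves of finite Lie type.

\begin{cor}\label{cor:weak}
Let (\ref{eq:sys}) be of finite Lie type and satisfy (\ref{eq:gues}), and let $\fg$ be attracting and consist of complete fields. There is $\bar N>0$ such that the family remains S-iISS and S-ISS s.i. when each $f_\nu$ is replaced by $f_\nu+\varphi_\nu$, where $\varphi_\nu(t,\xi,\mu)$ is measurable in $t$, continuous in $(\xi,\mu)$, and belongs to
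\begin{align}\label{eq:set}
\{Y(\xi)+\eta(|\mu|)Y'(\xi):\ &Y\in\fh,\ \|Y\|\le\bar N,\notag\\
&Y'\in\fg,\ \|Y'\|\le1\}.
\end{align}
\end{cor}

\begin{IEEEproof}
Along any solution, the fields $Y(t)$ and $Y'(t)$ in (\ref{eq:set}) can be chosen measurably \cite[Theorem~7.1]{himmelberg}. It therefore suffices to consider the family with flow maps $f_\nu+Y(t)+\eta(|\mu|)Y'(t)$, indexed by $\nu$ and by all such measurable curves. This family is of finite Lie type, and it is forward complete by (L2). For $\bar N\le\delta$, its Jacobian linearization is S-0-GUES by Lemma~\ref{lem:local}~b). Theorem~\ref{thm:main} applies.
\end{IEEEproof}

For the affine fields $\xi\mapsto B\xi+b$, normed by $\max\{\|B\|,|b|\}$, the set (\ref{eq:set}) is the ball of radius $\bar N|\xi|+(|\xi|+1)\eta(|\mu|)$. This is the flow bound of \cite{source} with constant $N^\nu$.

\subsection{Switched polynomial systems and Riccati equations}

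\begin{example}
Consider the nonimpulsive family
\begin{align*}
\dot x_1&=(a_1+b\,x_1x_2x_3)x_1,\\
\dot x_2&=(a_2-b\,x_1x_2x_3)x_2,\qquad\dot x_3=a_3x_3+c.
\end{align*}
The coefficients depend on time, switching signal and input as in Definition~\ref{def:type}, with $c=0$ under zero input. Let $W=x_1x_2(x_1\partial_1-x_2\partial_2)$. The complete fields $x_i\partial_i$, $\partial_3$, $W$ and $x_3W$ span a six-dimensional algebra that contains $-x$. Along solutions starting at the origin, $x_1=x_2=0$, and the variational equation is $\dot z_i=a_iz_i$. By Theorem~\ref{thm:thr}, every $R$ for which these three scalar equations are exponentially stable, uniformly over the family and over $\|u\|_\infty\le R$, is an input threshold. The size of $b$ is irrelevant. \mer
\end{example}

\begin{example}
On the cone of positive definite matrices, consider
\[
\dot P=AP+PA^\top+Q-PSP,
\]
where $A$, $Q\succeq0$ and $S\succeq0$ depend continuously on $u$. Let $P_*\succ0$ be a zero-input equilibrium with $A-P_*S$ Hurwitz at $u=0$, and use the state $x=\log P-\log P_*$. The Riccati fields form a finite-dimensional algebra, which is attracting because it contains $P_*-P$. The system is forward complete, since $P$ and $P^{-1}$ are bounded above by solutions of Lyapunov equations. Theorem~\ref{thm:main} gives iISS and ISS under small inputs, in line with the known contraction properties of this equation \cite{bougerol}. If $S\ne0$ at $u=0$, the system is not backward complete, so it has no global state weak linearization in any coordinates. \mer
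\end{example}

\section{Proof of auxiliary lemmas}\label{sec:lemmas}

\subsection*{Proof of Lemma~\ref{lem:local}:}
On a fixed ball, a field $Y\in\fg$ and its first two derivatives are bounded by $C\|Y\|$.

a) Let $m(t)=\sup_{s\le t}e^{\lambda s}|\phi^V_{s,0}(\xi)-\bar x(s)|$. While $m\le1$, variation of constants gives
\[
m(t)\le K|\xi|+Cm(t)^2\int_0^te^{-\lambda s}\|V(s)\|ds\le K|\xi|+C'm(t)^2.
\]
By continuity, $m\le2K|\xi|$ if $|\xi|$ is small.

b) Let $m(t)=\sup_{s\le t}|\phi^{X+Y}_{s,0}(0)|$. In the same way, $m\le C(m^2+\langle Y\rangle)$ while $m\le1$, so $m\le2C\langle Y\rangle$ for small $\delta\le1$. The Jacobian along this solution differs from $DX(t)(0)$ by a matrix whose norm has integral at most $C'\delta$ on unit intervals. By Gronwall's inequality, its transition matrix is bounded by $K\exp[-\lambda(t-s)+KC'\delta(t-s+1)]$. Take $KC'\delta\le\lambda/2$.

\subsection*{Proof of Lemma~\ref{lem:unif}:}
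After a change of time we may assume $T=1$ and $\|V\|\le r+1$. Call such a curve admissible if $\phi^V_{1,0}$ is defined everywhere. Choose $\varepsilon>0$ such that $e^Y$ maps $\{|\xi|\le r\}$ into $\{|\xi|\le r+1\}$ whenever $\|Y\|\le\varepsilon$.

Realize $\fg$ also as the algebra of right-invariant fields on a Lie group $G$, and reduce $\varepsilon$ so that $\exp$ is a diffeomorphism near the closed $\varepsilon$-ball. Let $g_V:[0,1]\to G$ be the solution for $V$ starting at the identity. By the Arzel\`a--Ascoli theorem, these paths form a totally bounded set. Hence there are admissible $V_1,\dots,V_k$ such that every admissible $V$ satisfies, for some $i$,
\[
g_V(t)=g_{V_i}(t)\exp Y(t),\qquad\|Y(t)\|\le\varepsilon,\quad Y(0)=0,
\]
with $Y$ absolutely continuous.

By (\ref{eq:pull}) and (\ref{eq:gauge}), $\phi^{V_i}_{t,0}\circ e^{Y(t)}$ is the flow of a curve in $\fg$ that is determined by $V_i$, $Y$ and the bracket alone. On $G$ that curve is $V$, so it is also $V$ on $\R^n$. Thus $\phi^V_{t,0}(\xi)=\phi^{V_i}_{t,0}(e^{Y(t)}(\xi))$ for $|\xi|\le r$. The finitely many continuous maps $(t,\xi)\mapsto\phi^{V_i}_{t,0}(\xi)$ are bounded on $[0,1]\times\{|\xi|\le r+1\}$.

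\subsection*{Proof of Lemma~\ref{lem:emb}:}
The map is an injective immersion near the origin, hence everywhere by dilation. Since $\pi(0)=0$, it is bounded away from zero on the unit sphere. A point tending to infinity has the form $\Delta_\theta y$ with $|y|=1$ and $\theta\to\infty$, so its image $\Delta_\theta\pi(y)$ tends to infinity.

\subsection*{Proof of Lemma~\ref{lem:fact}:}
Hats are omitted in this proof. Let $\mathcal X=\St(a,0,K,\lambda)$ and $\fu=[\fh,\rad\fh]$. For $d\ne0$ we have $\fh\cap\fg_d=[Z,\fh\cap\fg_d]\subset\fu$. Thus, if $Y^0$ denotes the part of $Y$ of degree zero,
\begin{align}\label{eq:u}
Y-Y^0\in\fu\qquad\forall Y\in\fh.
\end{align}

\emph{Step 1: a subalgebra with polynomial flows.} Suppose that some polynomial fields, acting as derivations, preserve a finite-dimensional space $\F$ of polynomials that contains the coordinates. Along any time-varying combination of these fields, a basis of $\F$ obeys a linear equation. The flow maps are therefore polynomial automorphisms with components in $\F$.

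Call $Y\in\fg$ \emph{locally finite} if every polynomial lies in a finite-dimensional $Y$-invariant space, and let $\fp$ be the span of such fields. This is the Fernando--Kac construction \cite{fernando,kac}. Every polynomial automorphism that preserves $\fg$ also preserves $\fp$. Applying this to the dilations shows that $\fp$ is graded. Applying it to $e^{tY}$, with $Y$ locally finite, shows that $\fp$ is a subalgebra.

Take a basis $Y_1,\dots,Y_k$ of $\fp$ made of locally finite fields. By the Poincar\'e--Birkhoff--Witt theorem, the $\fp$-module generated by a polynomial $f$ is $\R[Y_1]\cdots\R[Y_k]f$, which has finite dimension. Hence the flow maps of all curves in $\fp$ are polynomial automorphisms of ordinary degree at most some $D$.

Fields of degree $d\le0$ do not raise weighted degrees, so they belong to $\fp$. Thus $\fp$ has a graded complement $\fq\subset\fg_+$, and $\fg=\fp+\fh$. Since $Z\in\fp$ acts invertibly on $\fg/\fp$,
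\begin{align}\label{eq:self}
Y\in\fg,\ [Y,\fp]\subset\fp\quad\Longrightarrow\quad Y\in\fp.
\end{align}

\emph{Step 2: stability of $\fg/\fp$.} For a finite-dimensional representation $\varrho$ of $\fh$, define $U_\varrho(s,t)$ as in (\ref{eq:pull}), with $\varrho(X(s))$ in place of $\ad V(s)$. Call $\varrho$ \emph{stable for} $\mathcal X$ if $\|U_\varrho(s,t)\|\le Ce^{-c(t-s)}$ for all $X\in\mathcal X$ and $s\le t$, with common $C,c>0$. Define stability of $\fg_0$-modules for $\mathcal X^0=\{X^0:X\in\mathcal X\}$ in the same way.

Stability passes to submodules, quotients and tensor products. By variation of constants and $\langle X\rangle\le a$, it also passes to extensions. By (L1) and (\ref{eq:u}), $X$ and $X^0$ act identically on each composition factor of an $\fh$-module. Consequently, \emph{an $\fh$-module is stable for $\mathcal X$ if and only if it is stable for $\mathcal X^0$}. The representation $Y\mapsto DY(0)^\top$ is stable for $\mathcal X$ by assumption. So there is $T_0>0$ such that all the maps in
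\[
\mathcal L=\{\phi^{X^0}_{s+T_0,s}:X\in\mathcal X,\ 0\le s\le T-T_0\}
\]
have derivative of norm at most $1/4$ at the origin. They are polynomial automorphisms that preserve $\fg$ and commute with dilations.

Let $\ell$ be any polynomial automorphism that preserves $\fg$, commutes with dilations and has $\|D\ell(0)\|<1$. We claim that $\ell^*$ has spectral radius less than one on $\fg/\fp$. The operator $f\mapsto f\circ\ell$ preserves each of the finite-dimensional spaces of weighted homogeneous polynomials. Filtering by the order of vanishing shows that its eigenvalues in weighted degree $d$ have modulus at most $\|D\ell(0)\|^{d/\max_iw_i}$. Hence, for $c>0$, its spectral subspace $\F_c$ for the eigenvalues of modulus at least $c$ has finite dimension, and these spaces exhaust the polynomials. Since $(Yf)\circ\ell=(\ell^*Y)(f\circ\ell)$, every $Y$ in the spectral subspace of $\ell^*|_\fg$ for moduli at least one preserves each $\F_c$. Such a $Y$ is locally finite, which proves the claim.

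Fix $\theta>1$ with $\|\Delta_\theta\|\le2$. The claim applies to every finite product of maps in $\Delta_\theta\circ\mathcal L$, and the operators that $\Delta_\theta\circ\mathcal L$ induces on $\fg/\fp$ form a bounded set. By the Berger--Wang theorem \cite{berwan}, for a bounded set of matrices, the largest norms and the largest spectral radii of products have the same exponential growth rate. Products of length $j$ therefore have norm at most $e^{o(j)}$. The operator $(\Delta_\theta^{-1})^*$ commutes with them and is a strict contraction on $\fg/\fp$ in a suitable norm, because this space has only positive degrees. So the products induced by $\mathcal L$ decay exponentially, and $\fg/\fp$ is stable for $\mathcal X^0$.

\emph{Step 3: a stable affine equation for the image of $\fp$.} Let $\zeta$ span the line $\bigwedge^k\fp\subset\bigwedge^k\fg$, let $W$ be the $\fh$-module generated by $\zeta$, and put $W_+=\fu W$. By (\ref{eq:u}) and $\fg_0\zeta\subset\R\zeta$, the space $\R\zeta+W_+$ is a submodule, so it equals $W$. By (L1), $W_+\ne W$. Thus $\fh$ acts on the line $W/W_+$ by a character $\chi$ that vanishes on $\fu$. Let $\varrho$ be the action on $W$ minus $\chi$ times the identity. Then
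\[
\varrho(\fh)W\subset W_+,\qquad\varrho(\fh\cap\fp)\zeta=0.
\]

Let $W_j$ be spanned by the vectors $\varrho(Y_1)\cdots\varrho(Y_i)\zeta$ with $i\le j$ and $Y_1,\dots,Y_i\in\fh$. Modulo $W_{j-1}$, a product of length $j$ is symmetric in its factors and vanishes if one of them lies in $\fp$. Hence $W_j/W_{j-1}$ is a $\fg_0$-quotient of $(\fg/\fp)^{\otimes j}$. By Step~2, $W_+\cong W/W_0$ is stable for $\mathcal X^0$, and therefore for $\mathcal X$.

Fix $X\in\mathcal X$ and write $U_\varrho(s,T)\zeta=\zeta+w(s)$. Then $w(s)\in W_+$ and
\[
-\dot w=\varrho(X)w+\varrho(X)\zeta,\qquad w(T)=0.
\]
It follows that $w$ is bounded by a constant independent of $X$ and $T$.

\emph{Step 4: factorization.} Consider $\pi(Q)=e^{\varrho(Q)}\zeta-\zeta$ for $Q\in\fq$. Note that $\chi(Q)=0$, since $\fq\subset\fu$. Shift the grading of $\bigwedge^k\fg$ so that $\zeta$ has degree zero. Then $\pi$ takes values in the part of positive degree and commutes with dilations. By (\ref{eq:self}), $D\pi(0)$ is injective. By Lemma~\ref{lem:emb}, $\mathcal M=\zeta+\pi(\fq)$ is a closed submanifold, properly parametrized by $\fq$.

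At $\zeta'=e^{\varrho(Q)}\zeta$, the space $\varrho(\fh)\zeta'=e^{\varrho(Q)}\varrho(\fh)\zeta$ has dimension $\dim\fq$ and contains the tangent space of $\mathcal M$. The two spaces are therefore equal, and the linear fields $\varrho(Y)$, $Y\in\fh$, are tangent to $\mathcal M$. Hence $w(s)=\pi(Q(s))$, where $Q$ is absolutely continuous, $Q(T)=0$, and $\|Q(s)\|\le C$ by properness. For the subspaces represented by these $k$-vectors, this says that
\[
(\phi^X_{T,s})^*\fp=(e^{Q(s)})^*\fp.
\]

Near the origin, $p_s:=\phi^X_{T,s}\circ e^{-Q(s)}$ is the flow from $s$ to $T$ of the curve $\tilde X$ in $\fh$ given by (\ref{eq:gauge}), and $p_s^*\fp=\fp$. Differentiating by means of (\ref{eq:pull}) gives $[\tilde X(s),\fp]\subset\fp$ almost everywhere. By (\ref{eq:self}), $\tilde X(s)\in\fp$. By Step~1, $p_0$ extends to a polynomial automorphism $p$ of degree at most $D$ with $p^*\fg=\fg$, and $\phi^X_{T,0}=p\circ e^{Q(0)}$ near the origin.

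Since $Q(0)$ is bounded, there is a fixed ball about the origin that $e^{-Q(0)}$ maps into the ball of Lemma~\ref{lem:local}~a). On it, $p=\phi^X_{T,0}\circ e^{-Q(0)}$ by analyticity, so $|p|\le2Kr_0e^{-\lambda T}$ there. All norms on the polynomials of degree at most $D$ are equivalent, and (\ref{eq:p}) follows.

\subsection*{Proof of Lemma~\ref{lem:chart}:}
Let $X$ be as in Definition~\ref{def:attr} and write $\phi_t=\phi^X_{t,0}$.

\emph{Step 1: a contracting field in the radical.} Take $T$ with $\|D\phi_T(0)\|<1$ and a Levi decomposition $\fh=\mathfrak s\oplus\rad\fh$. Let $Z$ be the component of $\int_0^TX(t)\,dt$ in $\rad\fh$. Consider a composition factor of the representation $Y\mapsto DY(0)^\top$ on $\mathbb C^n$. By (L1) and Schur's lemma, $Z$ acts on it as a scalar. The semisimple algebra $\mathfrak s$ acts with zero trace. By Liouville's formula, the real part of the trace of $Z$ on this factor equals $\ln|\det|$ of the map induced by $D\phi_T(0)^\top$, which is negative. Hence $DZ(0)$ is Hurwitz.

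\emph{Step 2: local polynomial form.} A smooth field with Hurwitz linear part is smoothly conjugate, near its zero, to a polynomial field containing only resonant terms \cite{sternberg,chen}. Let $\iota_0$ be such a chart for $Z$, adapted to the spectral decomposition of $DZ(0)$, and take as weights the negatives of the real parts of the eigenvalues. In this chart $Z$ has degree zero. On the finite-dimensional space of all polynomial fields of degree $d$, the eigenvalues of $\ad Z$ have real part $-d$.

The characteristic polynomial of $\ad Z|_\fg$, evaluated at $\ad Z$, annihilates each homogeneous component of the Taylor series of any $Y\in\fg$. This series is therefore a polynomial field $\hat Y$. The differences $Y-\hat Y$ form a finite-dimensional $\ad Z$-invariant space of fields that are flat at the origin. Let $U_0$ be a small neighbourhood of the origin that is forward invariant under $Z$. Each such difference $F$ satisfies $F=(e^{tZ})^*(e^{-t\ad Z}F)$ on $U_0$ for $t\ge0$. Thus, for every $j$,
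\[
|F(y)|\le C_je^{ct}|e^{tZ}(y)|^j,
\]
with $c$ independent of $j$. Taking $j$ large and letting $t\to\infty$ gives $F=0$ on $U_0$. So $\iota_0^*\hat Y=Y$ on $U_0$. The algebra $\hg=\{\hat Y:Y\in\fg\}$ is invariant under $\ad Z$, so it is the sum of its homogeneous parts, and $\ad Z$ is invertible on those of nonzero degree.

\emph{Step 3: an analytic structure.} By Lemma~\ref{lem:local}~a), there is an open ball $U_1\subset U_0$ about the origin such that solutions for $X$ starting in $U_1$ at any time remain in $U_0$. By attractivity, uniform stability and compactness, every compact set lies in $\phi_t^{-1}(U_1)$ for all large $t$. The charts $\iota_0\circ\phi_t$ on $\phi_t^{-1}(U_1)$ thus cover $\R^n$. Their transition maps are flow maps of $\hat X$, so they define a real-analytic structure. By (\ref{eq:pull}), every field in $\fg$ is polynomial in each chart, and hence analytic. In particular, $Y\mapsto\hat Y$ is an isomorphism, and $\hg$ is a graded model. We identify $\fg$ and $\hg$ as abstract algebras.

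\emph{Step 4: extension.} For $j=1,2,\dots$, Lemma~\ref{lem:fact} gives $\iota_0\circ\phi_j=p_j\circ\iota_0\circ e^{Q_j}$ near the origin, with $Q_j$ bounded in $\hg_+$. Pass to a subsequence with $Q_j\to Q$, and put $Y_j=B(Q,Q_j)$, so that $Y_j\to0$. On any given open ball about the origin, the map
\[
\iota_j=p_j^{-1}\circ\iota_0\circ\phi_j\circ e^{Y_j}
\]
is defined for all large $j$. It is an injective local diffeomorphism, it is analytic in the structure of Step~3, and it pulls $\hg$ back to $\fg$. By (\ref{eq:bch}), it equals $\iota_0\circ e^Q$ near the origin, independently of $j$. By the identity theorem, these maps agree on each ball for all large $j$. They define the required $\iota$ on $\R^n$.

\subsection*{Proof of Lemma~\ref{lem:normal}:}
Let $\Omega'$ be a connected open set, relatively compact in $\Omega$, that contains the origin and the given compact set. There are $\varepsilon>0$ and a compact $\Cp'\subset\Omega$ such that $e^Y$ maps $\Omega'$ into $\Cp'$ whenever $\|Y\|\le\varepsilon$. The fields $Q$ that occur in the statement form a bounded set. By uniform continuity of $B$, there are finitely many of them, $Q_1,\dots,Q_l$, such that each occurring $Q$ satisfies $\|B(Q,Q_i)\|\le\varepsilon$ for some $i$. Let $\kappa_i$ be the map corresponding to $Q_i$. By (\ref{eq:bch}), $\kappa=\kappa_i\circ e^{B(Q,Q_i)}$ near the origin, and hence on $\Omega'$. Therefore $\kappa(\Omega')$ lies in the compact set $\bigcup_i\kappa_i(\Cp')$.

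\section{Conclusions}

For families of impulsive systems of finite Lie type with a strongly exponentially stable Jacobian linearization, iISS was shown to be equivalent to forward completeness together with zero-input global attractivity of one member, and to imply ISS under small inputs. Counterexamples show that neither standing hypothesis can be dropped. For globally asymptotically stable input-affine systems with Hurwitz Jacobian and full Lie algebra rank at the origin, completeness and finite dimension were shown to characterize the existence of a global bilinearization. Jumps that are not generated by the algebra, such as singular resets, are not covered.

\begin{thebibliography}{99}
\bibitem{lbs} V. Lakshmikantham, D. D. Bainov, and P. S. Simeonov, \emph{Theory of Impulsive Differential Equations}. World Scientific, 1989.
\bibitem{sontag89} E. D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.
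\bibitem{sontag98} E. D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control Lett.}, vol.~34, 1998.
\bibitem{hlt} J. P. Hespanha, D. Liberzon, and A. R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{cai} A. Chaillet, D. Angeli, and H. Ito, ``Combining iISS and ISS with respect to small inputs: the Strong iISS property,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{cai2} A. Chaillet, D. Angeli, and H. Ito, ``Strong iISS is preserved under cascade interconnection,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{mirito} A. Mironchenko and H. Ito, ``Characterizations of integral input-to-state stability for bilinear systems in infinite dimensions,'' \emph{Math. Control Relat. Fields}, vol.~6, 2016.
\bibitem{hjs} R. Hosfeld, B. Jacob, and F. Schwenninger, ``Integral input-to-state stability of unbounded bilinear control systems,'' \emph{Math. Control Signals Syst.}, vol.~34, 2022.
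\bibitem{source} J. L. Mancilla-Aguilar and H. Haimovich, ``(Integral-)ISS of switched and time-varying impulsive systems based on global state weak linearization,'' arXiv preprint, Apr. 2021.
\bibitem{asw} D. Angeli, E. D. Sontag, and Y. Wang, ``A characterization of integral input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{sonkri} E. D. Sontag and M. Krichman, ``An example of a GAS system which can be destabilized by an integrable perturbation,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{teehes} A. R. Teel and J. Hespanha, ``Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{cardel} J. F. Cari\~nena and J. de Lucas, ``Lie systems: theory, generalisations, and applications,'' \emph{Dissertationes Math.}, vol.~479, 2011.
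\bibitem{agrlib} A. A. Agrachev and D. Liberzon, ``Lie-algebraic stability criteria for switched systems,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
\bibitem{man00} J. L. Mancilla-Aguilar, ``A condition for the stability of switched nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{marlib} M. Margaliot and D. Liberzon, ``Lie-algebraic stability conditions for nonlinear switched systems and differential inclusions,'' \emph{Syst. Control Lett.}, vol.~55, 2006.
\bibitem{lo} J. T.-H. Lo, ``Global bilinearization of systems with control appearing linearly,'' \emph{SIAM J. Control}, vol.~13, 1975.
\bibitem{flikup} M. Fliess and I. Kupka, ``A finiteness criterion for nonlinear input-output differential systems,'' \emph{SIAM J. Control Optim.}, vol.~21, 1983.
\bibitem{jouan} P. Jouan, ``Equivalence of control systems with linear systems on Lie groups and homogeneous spaces,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~16, 2010.
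\bibitem{kawski} M. Kawski, ``Nilpotent Lie algebras of vectorfields,'' \emph{J. Reine Angew. Math.}, vol.~388, 1988.
\bibitem{bourbaki} N. Bourbaki, \emph{Lie Groups and Lie Algebras, Chapters 1--3}. Springer, 1989.
\bibitem{palais} R. S. Palais, ``A global formulation of the Lie theory of transformation groups,'' \emph{Mem. Amer. Math. Soc.}, no.~22, 1957.
\bibitem{guykat} M. Guysinsky and A. Katok, ``Normal forms and invariant geometric structures for dynamical systems with invariant contracting foliations,'' \emph{Math. Res. Lett.}, vol.~5, 1998.
\bibitem{knapp} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed. Birkh\"auser, 2002.
\bibitem{himmelberg} C. J. Himmelberg, ``Measurable relations,'' \emph{Fund. Math.}, vol.~87, 1975.
\bibitem{bougerol} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.
\bibitem{fernando} S. L. Fernando, ``Lie algebra modules with finite dimensional weight spaces, I,'' \emph{Trans. Amer. Math. Soc.}, vol.~322, 1990.
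\bibitem{kac} V. G. Kac, ``Constructing groups associated to infinite-dimensional Lie algebras,'' in \emph{Infinite Dimensional Groups with Applications}. Springer, 1985.
\bibitem{berwan} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, 1992.
\bibitem{sternberg} S. Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol.~79, 1957.
\bibitem{chen} K.-T. Chen, ``Equivalence and decomposition of vector fields about an elementary critical point,'' \emph{Amer. J. Math.}, vol.~85, 1963.
\end{thebibliography}

\end{document}
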